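# Maximum-entropy off-policy evaluation in average-reward MDPs without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for off-policy evaluation (OPE) in average-reward MDPs depend on a mixing time or a bias span, and usually on a ratio of stationary distributions. In a system with $n$ components, all three can be exponential in $n$. We show that none of them is needed when the target's stationary distribution belongs to a known exponential family and the one-step dynamics can be learned. For general dynamics, it suffices to predict the next features and to know that the features move. For noisy factored MDPs, we determine the minimax error from one behavior trajectory of length $T$. It is $\Theta(\sqrt{n/T})$ for evaluation with arbitrary known rewards, and $\Theta(\sqrt{nk/T})$ for choosing among $2^k$ policies, $k\le n$. Without the exponential-family assumption, the same MDPs require $\exp(\Omega(n^{1/3}))$ transitions.

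## 1 Introduction

The average reward of a policy describes a system after it has forgotten its initial state. Large systems can take very long to forget. A network with a congested mode and an uncongested mode may stay in one of them for exponentially many steps, while its average reward depends on the relative weight of the two.

Existing theory pays for this delay. Optimal tabular bounds grow with the mixing time or the bias span (Wang et al., 2023; Zurek and Chen, 2024). Off-policy methods based on reweighting also need the behavior and target stationary distributions to overlap (Liu et al., 2018; Mehrabi and Wager, 2024).

Lazić et al. (2020) proposed modeling the target's stationary distribution by a maximum-entropy distribution. Their method is derived for linear feature dynamics, and their analysis also requires linear rewards. They leave open its accuracy for nonlinear rewards, its extension beyond linear functions, and its use for policy optimization.

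We address these questions and find that a correct maximum-entropy model can replace the mixing assumption. Our first result is a simulation lemma with no horizon, for general dynamics and all bounded rewards (Theorem 3.2).

Our main result concerns factored MDPs (Theorem 3.4). Using $T$ off-policy transitions, we estimate the target's stationary distribution in total variation at the rate attainable from $T$ *independent samples of that distribution*. The target chain may be non-reversible, mix exponentially slowly, and concentrate on states that the data never visit. We also prove matching lower bounds for evaluation and optimization, and an exponential lower bound when the model assumption is dropped (Theorem 3.6).

## 2 Preliminaries

**Problem definition.** The MDP has finite state and action sets, an unknown kernel $P$, and a known reward $r(x,a)\in[0,1]$. For a function $f(x,a)$, write $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$. The target policy $\pi$ induces a state kernel $P_\pi$ with a unique stationary distribution $\mu_\pi$, and its value is $J_\pi=\mathbb E_{\mu_\pi}r(x,\pi)$.

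We observe $T$ consecutive transitions from an arbitrary initial state. The behavior policy may be unknown and history-dependent. An estimate $\hat\mu$ gives $\hat J_\pi=\mathbb E_{\hat\mu}r(x,\pi)$, and for every reward,
$$|\hat J_\pi-J_\pi|\le \mathrm{TV}(\hat\mu,\mu_\pi).$$

**Maximum-entropy distributions.** Given features $\phi(x)\in\mathbb R^m$, let $\mu_\theta(x)\propto\exp(\theta^\top\phi(x))$. This distribution has maximum entropy among those with its feature means. Let $L=\max_{x,y}\|\phi(x)-\phi(y)\|$, where unlabeled norms are Euclidean. Let $\Theta$ be a compact convex parameter set of diameter $D_\Theta$.

Our algorithms draw samples from fitted distributions $\mu_\theta$. This is a computation and involves no interaction with the MDP.

**Factored MDPs.** Fix $d\ge2$, $\eta\in(0,1/2]$ and $B>0$. In a *factored MDP*, states lie in $\{\pm1\}^n$, the action set is a product of sets of size at most $d$, and
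$$P(y|x,a)=\prod_{j=1}^n p_j(y_j|z_j),\qquad p_j\ge\eta .$$
The *context* $z_j$ is a known subvector of $(x,a,y_1,\dots,y_{j-1})$ of length at most $d$. The tables $p_j$ are unknown.

A policy is *local* if it draws a seed $u$ independently of the state and plays $a_u(x)$, subject to one condition. For each $u$, after substituting $a=a_u(x)$, every context depends on at most $d$ bits of $x$, and every bit of $x$ affects at most $d$ contexts.

In this setting the features are $\phi_I(x)=\prod_{i\in I}x_i$, for $I$ in a known family of nonempty sets. Each set has size at most $d$, each $i$ lies in at most $d$ sets, and $\Theta=[-B,B]^m$. Constants $C,c>0$ depend only on $(d,\eta,B)$ and may change between occurrences.

## 3 Off-policy evaluation

### 3.1 Stationary distribution estimation

**General dynamics.** Let $\Phi(x,a)=\mathbb E[\phi(y)|x,a]$, and let $\hat\Phi$ be any estimate of it. Define
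$$G(\theta)=\mathbb E_{x\sim\mu_\theta}[\phi(x)-\Phi(x,\pi)],$$
and define $\hat G$ using $\hat\Phi$. We look for a member of the family whose feature means are preserved by one transition, that is, a root of $\hat G$.

When $\hat\Phi(\cdot,\pi)$ is affine in $\phi$, the convex program of Lazić et al. finds such a root. In general $\hat G$ need not be a gradient. Starting at any $\theta_1\in\Theta$, we iterate
$$x_t\sim\mu_{\theta_t},\qquad \theta_{t+1}=\mathrm{Proj}_\Theta\Big(\theta_t+\frac{D_\Theta}{2L\sqrt K}\big(\hat\Phi(x_t,\pi)-\phi(x_t)\big)\Big),\tag{1}$$
and return $\bar\theta=K^{-1}\sum_{t=1}^K\theta_t$.

**Factored dynamics.** To obtain the optimal dependence on $n$, we use a second estimator. Suppose $\pi=\eta\pi_0+(1-\eta)\pi_1$ with $\pi_0$ local.

Let $N_i$ be the set of indices other than $i$ that share a feature with $i$. We parameterize $\mu_\theta$ by its $O(n)$ conditional probabilities $q_{i,w}=\mu_\theta(x_i=1|x_{N_i}=w)$. Fourier inversion recovers $\theta=\vartheta(q)$, where
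$$\vartheta_I(q)=2^{-|N_i|-1}\sum_w\mathrm{logit}(q_{i,w})\prod_{l\in I\setminus\{i\}}w_l,\qquad i=\min I.\tag{2}$$
For $\theta\in\Theta$, the logits lie in $[-2dB,2dB]$. We modify logit outside the corresponding interval to make it a fixed $C^2$ function on $[0,1]$. Then $\vartheta$ is defined for all arrays $q$ with entries in $[0,1]$.

We simulate the target policy by *replay*. For each pair $(j,z)$, list the values of $y_j$ that followed context $z$ in the data, in order. When the simulation needs a draw from $p_j(\cdot|z)$, it takes the next unused entry. If a list runs out, we return $\hat\theta=0$.

Set
$$\rho=(1-\eta^{d^2+1}/2)^{1/2},\qquad K_k=\lceil2\rho^{-k/2}\rceil,\qquad N=\lfloor\eta^{d+1}T/8\rfloor,$$
and let $R$ be maximal with $\sum_{k<R}K_k\le N$. Start from $q^0\equiv1/2$, and write $\theta_k=\vartheta(q^k)$. In round $k=0,\dots,R-1$:

1. Draw $x_0\sim\mu_{\theta_k}$ and simulate $K_k$ target transitions. Let $c_t=1$ if step $t$ uses $\pi_0$, and $c_t=0$ otherwise.
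2. Compute
$$f^k_{i,w}=\frac1{K_k}\sum_{t<K_k}c_t\mathbf 1\{x_{t,N_i}=w\},\qquad f^{k,+}_{i,w}=\frac1{K_k}\sum_{t<K_k}c_t\mathbf 1\{x_{t,N_i}=w,\ x_{t,i}=1\}.$$
3. Update $q^{k+1}=(1-f^k)q^k+f^{k,+}$ entrywise. The entries remain in $[0,1]$.

Return $\hat\theta=\theta_R$.

### 3.2 OPE error analysis

For general dynamics we make two assumptions.

**Assumption A1** *(Realizability).* $\mu_\pi=\mu_{\theta^*}$ for some $\theta^*\in\Theta$.

**Assumption A2** *(Feature motion).* There is $\lambda>0$ such that for every $\theta\in\Theta$, with $x\sim\mu_\theta$ and $y\sim P_\pi(\cdot|x)$,
$$\mathbb E\big[(\phi(y)-\phi(x))(\phi(y)-\phi(x))^\top\big]\succeq\lambda I.$$

A2 does not bound the mixing time. Consider states $(b,z)\in\{0,1\}^2$. The bit $b$ flips with an arbitrarily small probability, and $z$ is redrawn from $\mathrm{Bernoulli}(p)$, $p\in[1/4,3/4]$, only when $b=1$. With $\phi=z$, both assumptions hold and $\lambda=1/8$. Yet a target trajectory started at $b=0$ reveals nothing about $p$ for an arbitrarily long time.

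**Lemma 3.1.** *Under A1 and A2, for every $\theta\in\Theta$,*
$$(\theta-\theta^*)^\top G(\theta)\ge\frac{\lambda\|\theta-\theta^*\|^2}{2+L\|\theta-\theta^*\|}.$$
*In particular, $\theta^*$ is the only root of $G$ in $\Theta$.*

**Theorem 3.2** (General dynamics). *Assume A1 and A2. Fix $\hat\Phi$ and $\varepsilon>0$ with $\max_{x,a}\|\hat\Phi(x,a)-\Phi(x,a)\|\le\varepsilon$. After $K\ge(2LD_\Theta\lambda/\varepsilon^2)^2$ iterations of (1),*
$$\mathbb E\,\mathrm{TV}(\mu_{\bar\theta},\mu_\pi)\le4L\varepsilon/\lambda.$$

For example, suppose $\Phi(x,a)=M^\top\psi(x,a)$ for a known dictionary with $\|\psi\|\le1$. The dictionary may be unrelated to $\phi$, and no function class needs to be closed under the dynamics. Let $\hat\sigma$ be the smallest eigenvalue of $T^{-1}\sum_t\psi_t\psi_t^\top$ along the behavior trajectory. With probability at least $1-\delta$, least squares satisfies the hypothesis with
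$$\varepsilon=L\hat\sigma^{-1}\sqrt{2\ln(2/\delta)/T}.\tag{3}$$
This single event covers every target satisfying A1 and A2. The proofs are in Appendix A.

For factored MDPs we drop A2 and allow misspecification. Write $x^i$ for $x$ with bit $i$ flipped.

**Assumption A3** *(Approximate realizability).* For some $\theta^*\in\Theta$ and all $x,i$,
$$\left|\ln\frac{\mu_\pi(x)}{\mu_\pi(x^i)}-\ln\frac{\mu_{\theta^*}(x)}{\mu_{\theta^*}(x^i)}\right|\le\zeta.$$

**Assumption A4** *(Local exploration).* For every $j$, and given any history, the behavior policy assigns probability at least $\eta$ to each joint value of the action components in $z_j$.

**Assumption A5** *(Target policy).* $\pi=\eta\pi_0+(1-\eta)\pi_1$, where $\pi_0$ is local and $\pi_1$ is an arbitrary stationary policy. Both are known.

A5 covers every local policy, including deterministic ones. If each state bit enters at most $d$ contexts, it also covers the $\eta$-greedy version of any policy.

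Let $q^*$ be the conditional probabilities of $\mu_{\theta^*}$. The noise in a round is $g=f^+-fq^*$. It concentrates even when the frequencies $f$ do not.

**Lemma 3.3.** *Assume A3 and A5. For $K$ transitions of the target chain started from $\mu_\pi$, and every vector $v$,*
$$\ln\mathbb E\,e^{v^\top g}\le C\|v\|^2/K+CKn\zeta^2.$$

**Theorem 3.4** (Policy evaluation error). *In a factored MDP satisfying A3–A5, for $T\ge n$,*
$$\mathbb E\,\mathrm{TV}(\mu_{\hat\theta},\mu_\pi)\le C\big(\sqrt{n/T}+n\zeta\big).$$
*The estimator uses $O(nT)$ operations, $O(T)$ calls to the target policy, and $O(\log T)$ samples from fitted distributions.*

The proofs are in Appendices B and C. A parameter error of $\sqrt{n/T}$ alone would give only $n/\sqrt T$ in total variation. To save the factor $\sqrt n$, we must show that the error does not align with the feature vectors. The restarts remove the bias from the initial state. The linear update ensures that each round's noise is multiplied only by frequencies from later rounds.

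**Remark 1.** Sampling from $\mu_\theta$ can be computationally hard, as can computing its expected reward. If every round starts from an arbitrary state instead, no sampler is needed. We still get $\mathbb E\|\hat\theta-\theta^*\|^2\le C(n/T+n\zeta^2)$, and hence expected total variation error at most $C(n/\sqrt T+n\zeta)$.

**Remark 2.** A3 holds with $\zeta=0$ for sequential log-linear updates with a local potential, which are generally non-reversible. It is also automatic when a deterministic local target induces a reversible chain and each $y_l$ enters at most $d$ contexts. In that case
$$\ln\mu_\pi(x)=\mathrm{const}+\ln P_\pi(x|\mathbf 1)-\ln P_\pi(\mathbf 1|x)$$
is a sum of bounded local terms with known scopes, so it fits our model after enlarging $d$ and $B$.

### 3.3 Policy optimization

Let $\Pi$ be a finite policy class. For each $\pi\in\Pi$, divide the replay budget among $\lceil8\ln(2|\Pi|/\delta)\rceil$ runs, and let $\hat J_\pi$ be the median of their value estimates. All policies reuse the same data. Let $\hat\pi$ maximize $\hat J_\pi$.

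**Corollary 3.5.** *If A3–A5 hold for every $\pi\in\Pi$, then with probability at least $1-\delta$, both $\max_\pi|\hat J_\pi-J_\pi|$ and $\max_\pi J_\pi-J_{\hat\pi}$ are at most*
$$C\Big(\sqrt{n\ln(2|\Pi|/\delta)/T}+n\zeta\Big).$$

### 3.4 Lower bounds

**Theorem 3.6.** *There are absolute constants $d,\eta,B,c$ such that, for all large $n$, the following hold over factored MDPs satisfying A4 and A5. The initial state is fixed and the reward is affine in the state.*

*(a) Under A3 with $\zeta=0$, every estimator has worst-case expected error at least $c\min\{1,\sqrt{n/T}\}$.*

*(b) For $1\le k\le n$, there is a class of at most $2^k$ policies, all satisfying A3 with $\zeta=0$, for which every selection rule has worst-case suboptimality at least $c\min\{1,\sqrt{nk/T}\}$ with probability at least $0.3$.*

*(c) Without A3, if $T\le\exp(cn^{1/3})$, every estimator errs by at least $1/3$ with probability at least $1/3$ on some instance with a single action.*

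The proof is in Appendix D. In the instances for (a) and (b), the mixing time, the bias span and the stationary state density ratio are all $e^{\Omega(n)}$. Bounds that scale with these quantities require exponentially many transitions there. Theorem 3.4 requires $O(n/\varepsilon^2)$ for accuracy $\varepsilon$.

## 4 Related work

**Linear OPE.** Duan and Wang (2020) give nearly minimax bounds for episodic and discounted linear models. Theorem 3.2 of Lazić et al. (2020) is stated for linear rewards without a target mixing time. However, Appendix C of its arXiv version bounds $\sum_{i\ge0}(1+\alpha)^{-i}$ by $1+\alpha$. The sum is $(1+\alpha)/\alpha$ with $\alpha\asymp T^{-1/2}$, so that argument does not establish the stated rate.

**Models of stationary distributions.** Van der Laan and Kallus (2026) show that realizability of the occupancy ratio can replace Bellman completeness. Their main analysis uses discounted KL contraction and coverage of the target occupancy, and they also treat an undiscounted analogue. Lemma 3.1 is related in spirit. We use a model of the one-step dynamics, which they do not need, and we require neither contraction nor a bounded ratio. Comte et al. (2025) use exponential-family stationary laws for policy gradients when the dependence on the policy parameters is known. Kearns and Koller (1999) learn factored MDPs with bounds polynomial in a mixing time.

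**Maximum-entropy closure.** The equation $G(\theta)=0$ is a stationary form of entropic matching (Bronstein and Koeppl, 2018). The exponential identity behind Lemma 3.1 is the one-step case of the identity of Hatano and Sasa (2001).

**Learning from dynamics.** Bresler et al. (2018) and Gaitonde et al. (2025) learn graphical models without mixing from reversible single-site chains. Jayakumar et al. (2024) learn them from metastable samples of reversible chains; see also Liu et al. (2024). The idea that local conditionals are learnable before global mixing comes from this literature. Theorem 3.4 uses data from a different chain and controls the whole distribution, at the independent-sample rate of Devroye et al. (2020).

**Techniques.** Replay adapts the queue method of Mandel et al. (2016) to individual factors. Lemma 3.3 uses a forward-backward martingale decomposition in the style of Lyons and Zheng (1988). Theorem 3.6(c) combines reliable computation with noisy gates (von Neumann, 1956; Pippenger, 1985) and agreement by a common coin (Rabin, 1983).

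## 5 Conclusion and future work

An exponential-family model of the stationary distribution reduces the sample complexity of OPE in noisy factored MDPs from $\exp(\Omega(n^{1/3}))$ to $\Theta(n/\varepsilon^2)$. It remains open whether this rate is attainable in polynomial time without a sampler, or with transition tables that contain zeros. Our policy optimization procedure enumerates the class, and making it efficient is a further question.

## Broader impact

These estimators extrapolate to states absent from the data, so their reliability rests on the model. Theorem 3.6(c) shows that the errors can be large without it. The model should be justified from knowledge of the system before the estimates inform decisions.

## Appendix A. General dynamics

**Proof of Lemma 3.1.** Let $\Delta=\theta-\theta^*$ and $Z=\Delta^\top(\phi(y)-\phi(x))$, with $x\sim\mu_\theta$ and $y\sim P_\pi(\cdot|x)$. Since $\mu_\theta\propto\mu_\pi e^{\Delta^\top\phi}$, stationarity gives
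$$\mathbb Ee^Z=\frac{\sum_{x,y}\mu_\pi(x)P_\pi(y|x)e^{\Delta^\top\phi(y)}}{\sum_x\mu_\pi(x)e^{\Delta^\top\phi(x)}}=1.$$
Therefore $\Delta^\top G(\theta)=-\mathbb EZ=\mathbb E[e^Z-1-Z]$.

For all real $z$, we have $e^z-1-z\ge z^2/(2+|z|)$. For $z=-t\le0$, this is the inequality $e^{-t}\ge(2-t)/(2+t)$. The claim follows from $|Z|\le L\|\Delta\|$ and A2. ∎

**Proof of Theorem 3.2.** We may assume $4L\varepsilon/\lambda\le1$. As $\lambda\le L^2$, we have $\varepsilon\le L$, so the update directions in (1) have norm at most $2L$. Expanding $\|\theta_{t+1}-\theta^*\|^2$, using nonexpansiveness of the projection, and summing gives
$$\frac1K\sum_t\mathbb E(\theta_t-\theta^*)^\top\hat G(\theta_t)\le\frac{2LD_\Theta}{\sqrt K}\le\frac{\varepsilon^2}\lambda.$$
Let $s=K^{-1}\sum_t\mathbb E\|\theta_t-\theta^*\|$. We have $\|\hat G-G\|\le\varepsilon$, and $s\mapsto s^2/(2+Ls)$ is convex. Lemma 3.1 and Jensen's inequality give
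$$s\Big(\frac{\lambda s}{2+Ls}-\varepsilon\Big)\le\frac{\varepsilon^2}\lambda.$$
If $s>4\varepsilon/\lambda$, the bracket exceeds $\varepsilon/3$, which is a contradiction. Hence $\mathbb E\|\bar\theta-\theta^*\|\le4\varepsilon/\lambda$. Finally, $\mu_\theta\ge e^{-L\|\theta-\theta^*\|}\mu_\pi$, so $\mathrm{TV}(\mu_\theta,\mu_\pi)\le L\|\theta-\theta^*\|$. ∎

**Proof of (3).** The least-squares error is $(\sum_t\psi_t\psi_t^\top)^{-1}S$, where
$$S=\sum_t\psi_t\big(\phi(x_{t+1})-\Phi(x_t,a_t)\big)^\top.$$
This is a martingale whose increments have Frobenius norm at most $L$. The Hilbert-space Azuma inequality (Pinelis, 1994) gives $\Pr(\|S\|_F\ge s)\le2e^{-s^2/(2TL^2)}$. ∎

## Appendix B. Concentration without mixing

**Proof of Lemma 3.3.** Write $\mu=\mu_\pi$, and set
$$\xi_i(x)=v_{i,x_{N_i}}\big(\mathbf 1\{x_i=1\}-q^*_{i,x_{N_i}}\big),\qquad\xi=\sum_i\xi_i,\qquad b_i=\max_w|v_{i,w}|.$$
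Then $Kv^\top g=\sum_tc_t\xi(x_t)$, $|\xi_i|\le b_i$, and $\sum_ib_i^2\le\|v\|^2$. By A3, $|\mathbb E_\mu[\xi_i|x_{-i}]|\le\zeta b_i$.

Consider one step from $x\sim\mu$ that uses $\pi_0$ with seed $u$. Let $P_u(x,y)=P(y|x,a_u(x))$, and let $\mathrm{ch}(i)$ be the set of $j$ whose context depends on $x_i$. Define
$$\omega_i=\prod_{j\in\mathrm{ch}(i)}\frac1{2p_j(y_j|z_j)}\le C,\qquad h=\sum_i\xi_i(x)\,\omega_i.$$

*Forward bound.* Condition on $(x,u)$ and reveal $y_1,\dots,y_n$ in order. Each factor $1/(2p_j)$ has conditional mean one. So the Doob martingale of $h$ starts at $\xi(x)$, and its $j$-th increment is at most $C\sum_{i:j\in\mathrm{ch}(i)}b_i$ in absolute value. By locality, the squares of these bounds sum to at most $C\|v\|^2$. Hoeffding's lemma gives
$$\ln\mathbb E[e^{s(\xi(x)-h)}\mid x,u]\le Cs^2\|v\|^2.\tag{4}$$

*Backward bound.* Given $(u,y)$, the law of $x$ is proportional to $\mu(x)P_u(x,y)$. The product $P_u(x,y)\omega_i$ does not depend on $x_i$. Consequently
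$$\mathbb E[\xi_i\omega_i\mid x_{-i},u,y]=\mathbb E_\mu[\xi_i\mid x_{-i}]\;\mathbb E[\omega_i\mid x_{-i},u,y],$$
which is at most $C\zeta b_i$ in absolute value.

Each term $\xi_i\omega_i$ depends on at most $C$ bits of $x$, and each bit affects at most $C$ terms. We can therefore color the indices with $C$ colors so that term $i$ does not depend on $x_{i'}$ for any other $i'$ of the same color. Within one color, remove the terms one at a time by conditioning on $x_{-i}$ and applying Hoeffding's lemma. Combine the colors by Hölder's inequality. For $s>0$, this yields
$$\ln\mathbb E[e^{sh}\mid u,y]\le Cs^2\|v\|^2+Cs\zeta\sqrt n\|v\|.\tag{5}$$

*Summing over time.* Write
$$Kv^\top g=\sum_tc_t\big(\xi(x_t)-h_t\big)+\sum_tc_th_t.$$
Apply (4) to the first sum, conditioning successively on the past.

For the second sum, condition successively on $(c_t,u_t,x_{t+1})$ and everything later. When $c_t=1$, stationarity and the Markov property show that $x_t$ has the conditional law used in (5). When $c_t=0$, the term vanishes.

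Cauchy–Schwarz, with $s=2/K$, now gives
$$\ln\mathbb Ee^{v^\top g}\le C\|v\|^2/K+C\zeta\sqrt n\|v\|.$$
Finish with $2\zeta\sqrt n\|v\|\le\|v\|^2/K+Kn\zeta^2$. ∎

We next transfer this bound to nonstationary rounds.

**Lemma B.1.** *Suppose that under a law $\mathbb P$, a round of length $K$ is stationary and independent of a random orthogonal projection $H$ of rank at most $\ell$. Then for every joint law $Q$,*
$$\mathbb E_Q\|Hg\|^2\le C\Big(\frac{\ell+\mathrm{KL}(Q\|\mathbb P)}K+n\zeta^2\Big).$$

*Proof.* Let $C_0$ be the constant in Lemma 3.3. Apply that lemma with $v=\sqrt{K/(4C_0)}\,HZ$ and average over an independent standard Gaussian $Z$. This gives
$$\mathbb E_{\mathbb P}\exp\big(K\|Hg\|^2/(8C_0)\big)\le2^{\ell/2}e^{C_0Kn\zeta^2}.$$
Now use $\mathbb E_QF\le\mathrm{KL}(Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^F$. ∎

## Appendix C. Proof of Theorem 3.4 (policy evaluation error)

**Replay is exact.** Give each pair $(j,z)$ an independent infinite list of i.i.d. draws from $p_j(\cdot|z)$. Generate the behavior trajectory by reading these lists in order. Consider an ideal estimator that reads the same infinite lists from the beginning, with its own independent randomness. Its simulated transitions have exactly the target law. It reads at most $N$ entries of each list, so it agrees with our estimator whenever every context occurs at least $N$ times in the data.

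Given the history through $x_{t-1}$, any specified context occurs at step $t$ with probability at least $\eta^{d+1}$. Each of its state bits costs a factor $\eta$, and its action components jointly cost one more. This event is determined by the history through $x_{t+1}$. A Chernoff bound over even $t$, and a union bound over contexts, show that the two estimators differ with probability at most $Cne^{-cT}$. For $T\ge n$ this is absorbed in the claimed bound. We analyze the ideal estimator from here on.

**The error recursion.** Put $e^k=q^k-q^*$ and $t_k=\sqrt{n/K_k}$. Since $e^{k+1}=(1-f^k)e^k+g^k$,
$$e^k=W_{-1}e^0+\sum_{j<k}W_jg^j,\qquad W_j=\prod_{j<l<k}\mathrm{diag}(1-f^l).\tag{6}$$
At each time $t\ge1$, a given pattern on $N_i$ has conditional probability at least $\eta^{d^2}$. Independently, $c_t=1$ with probability $\eta$. Thus every entry of $f^l$ has mean at least $1-\rho^2$, given all earlier rounds. As $0\le f^l\le1$, each diagonal entry of $W_j$ satisfies
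$$\mathbb E[(W_j)_{\alpha\alpha}^2\mid\text{rounds }0,\dots,j]\le\rho^{2(k-j-1)}.\tag{7}$$
The choice of $K_k$ gives, for $j\le k$,
$$t_j^2\le2\rho^{-(k-j)/2}t_k^2,\qquad n\rho^k\le3t_k^2.\tag{8}$$

**Euclidean error.** Every state has $\mu(x)\ge\eta^n$. Hence a round with any initial law is within KL divergence $Cn$ of a stationary round. Lemma B.1 with $H=I$ gives $\mathbb E\|g^j\|^2\le C(t_j^2+n\zeta^2)$. Minkowski's inequality and (6)–(8) then give
$$\mathbb E\|e^k\|^2\le C(t_k^2+n\zeta^2).\tag{9}$$
This holds for any initial states. Since $\vartheta$ is bounded coordinatewise and $C$-Lipschitz, it also proves Remark 1.

**Reduction to log-density error.** We may now assume $n\zeta\le1$. Define
$$U_k(x)=(\theta_k-\theta^*)^\top\phi(x)+\ln\frac{\mu_{\theta^*}(x)}{\mu(x)}.$$
By A3, the last term has oscillation at most $n\zeta$. Both distributions are normalized, so its absolute value is also at most $n\zeta$.

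Let $X_k\sim\mu_{\theta_k}$ be the initial state of round $k$, with an extra draw $X_R$. Let $X'\sim\mu$ be independent of everything, and set
$$E_k=\mathbb E|U_k(X_k)|+\mathbb E|U_k(X')|.$$
If $\nu=\mu e^U/Z$, Jensen's inequality gives $\mathbb E_\mu U\le\ln Z\le\mathbb E_\nu U$. Also,
$$\mathrm{KL}(\nu\|\mu)=\mathbb E_\nu U-\ln Z,\qquad \mathrm{TV}(\nu,\mu)\le\mathbb E_\mu(\ln Z-U)_+.$$
It follows that
$$\mathbb E\,\mathrm{KL}(\mu_{\theta_k}\|\mu)\le E_k,\qquad\mathbb E\,\mathrm{TV}(\mu_{\theta_k},\mu)\le E_k.\tag{10}$$
Each entry of $q$ affects at most $d$ coordinates in (2). Taylor expansion therefore gives a deterministic vector $A(x)$, with $\|A(x)\|_\infty\le C$, such that
$$|U_k(x)|\le|A(x)^\top e^k|+C\|e^k\|^2+n\zeta.\tag{11}$$

**Change of measure.** Fix $j<k$ and $X\in\{X_k,X'\}$, and let $V=W_jA(X)$. Let $Q$ be the joint law of rounds $0,\dots,k-1$ and $(X_k,X')$. Let $\mathbb P$ be their law when $X_j,\dots,X_k$ are instead drawn independently from $\mu$. The chain rule and (10) give
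$$\mathrm{KL}(Q\|\mathbb P)\le\sum_{l=j}^kE_l.$$

Under $\mathbb P$, round $j$ is stationary. It is also independent of $V$, which depends only on later trajectories and on $X$. Under $Q$, (7) gives $\mathbb E\|V\|^2\le Cn\rho^{2(k-j)}$. Apply Cauchy–Schwarz, and then Lemma B.1 with $H$ the projection onto the span of $V$:
$$\mathbb E|V^\top g^j|\le C\rho^{k-j}\Big[t_j\Big(1+\sum_{l=j}^kE_l\Big)^{1/2}+n\zeta\Big].$$
The initial term in (6) contributes at most $Cn\rho^k\le Ct_k^2$. Combining this with (9) and (11),
$$E_k\le C(t_k^2+n\zeta)+C\sum_{j<k}\rho^{k-j}t_j\Big(1+\sum_{l=j}^kE_l\Big)^{1/2}.\tag{12}$$

**Solving the recursion.** Let $\Lambda\ge1$ be the smallest number such that $E_k\le\Lambda(t_k+t_k^2+n\zeta)$ for all $k\le R$. The $t_l$ decay geometrically and $n\zeta\le1$, so for $j<k$,
$$1+\sum_{l=j}^kE_l\le C\Lambda(k-j)(1+t_j)^2.$$
Substitute this into (12) and use (8). Since $\sum_{i\ge1}\rho^{i/2}\sqrt i<\infty$, we obtain
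$$E_k\le C\sqrt\Lambda\,(t_k+t_k^2+n\zeta).$$
Thus $\Lambda\le C$. Maximality of $R$ gives $K_R\ge cT$. The theorem follows from (10) and $\mathrm{TV}\le1$. ∎

**Proof of Corollary 3.5.** Let $M=\lceil8\ln(2|\Pi|/\delta)\rceil$. We may assume $T\ge CnM$, since otherwise the bound is trivial. Replay then fails with probability at most $\delta/2$, on an event common to all policies.

For a fixed policy, the $M$ ideal runs use fresh list entries and are independent. Each has expected error at most $C(\sqrt{nM/T}+n\zeta)$, and exceeds four times this bound with probability at most $1/4$. By Hoeffding's inequality, their median exceeds it with probability at most $e^{-M/8}\le\delta/(2|\Pi|)$. A union bound controls all evaluation errors, and the suboptimality is at most twice their maximum. ∎

## Appendix D. Proof of Theorem 3.6 (lower bounds)

We use the Margulis–Gabber–Galil graphs (Hoory et al., 2006, Theorem 8.2). On every square number of vertices, there is an 8-regular multigraph whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$. In particular, a set $U$ with at most half the vertices has at least $0.45|U|$ boundary edges.

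### D.1 Parts (a) and (b)

Assume $n$ is a square. Otherwise, use the largest square $n'\le n$, replace $k$ by $\min(k,n')$, and pad with independent fair bits. On the graph above, let
$$\nu_{\mathbf h}(x)\propto\exp\Big(\kappa\sum_{\text{edges }ij}x_ix_j+\sum_jh_jx_j\Big),\qquad\|\mathbf h\|_\infty\le\frac1{8n}.$$
Let $s(x)$ be the majority sign, with ties resolved by $x_1$. Let $D(x)$ count the bits that differ from $s(x)$. Write $M_U=\sum_{j\in U}x_j$ and $M=M_{[n]}$, and take the reward $r=(1+M/n)/2$.

**Sensitivity to the field.** By expansion, for a large absolute constant $\kappa$,
$$\nu_0(D\ge n/512)\le2^ne^{-0.9\kappa n/512}\le e^{-n}/1024.\tag{13}$$
Also $e^{-1/4}\le\nu_{\mathbf h}/\nu_0\le e^{1/4}$, and $s$ is symmetric under $\nu_0$. Hence, under every such $\nu_{\mathbf h}$, we have $\mathrm{Var}(s)\ge1/2$ and $\mathbb ED\le n/256$. Since $\big|M_U-|U|s\big|\le2D$, every $U$ with $|U|\ge n/8$ satisfies
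$$\mathrm{Cov}(M,M_U)\ge n|U|\,\mathrm{Var}(s)-8n\,\mathbb ED\ge n^2/32.$$
The derivative of $\mathbb EM$ with respect to a common field on $U$ is this covariance. So for $h\le1/(8n)$, raising the field on $U$ from $-h$ to $h$ increases $\mathbb Er$ by at least $hn/32$.

**The instances.** Partition the bits into $k$ groups of size at most $2n/k$, and let $\tau\in\{\pm1\}^k$ be unknown. Actions lie in $\{-1,0,1\}^n$, and the behavior policy is uniform.

A transition updates the bits in order. If $a_j=0$, bit $j$ becomes a fair coin. Otherwise it is redrawn from its Ising conditional given its current neighbors, with field $h\tau_ga_j$, where $g$ is its group.

For $b\in\{\pm1\}^k$, the policy $\pi_b$ always plays $b_g$ on group $g$. Its stationary distribution is the Ising model with fields $h\tau_gb_g$. Thus A3–A5 hold with $\zeta=0$.

**Testing.** Flipping $\tau_g$ changes the law of the data by KL divergence at most $CT(n/k)h^2$. Take $h=c\min\{1/n,\sqrt{k/(nT)}\}$, with $c$ small enough that the total variation distance is at most $0.1$.

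For uniform $\tau$, any selected $\hat b$ then has $\Pr(\hat b_g\ne\tau_g)\ge0.45$. The union $U$ of the wrong groups has $\mathbb E|U|\ge0.45n$, so $|U|\ge n/8$ with probability at least $0.3$. On this event, $J_{\pi_\tau}-J_{\pi_{\hat b}}\ge hn/32$. This proves (b).

For (a), take $k=1$ and the target $\pi_{+1}$. Its values in the two instances differ by at least $hn/32$, while the data laws are within total variation $0.1$. ∎

**These instances mix slowly and lack coverage.** In a stationary target sweep, every intermediate state has law $\nu_{\mathbf h}$. The sign $s$ can change only by passing through $\{D\ge n/512\}$. By (13), it changes with probability at most $ne^{-n}$ per transition. Both signs have probability at least $1/3$, so the mixing time is $e^{\Omega(n)}$.

Next, let $V$ solve $V-P_\pi V=r-J_\pi$. The estimates above give $\mathrm{Cov}(s,r)\ge1/5$. In stationarity, for every $H$,
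$$\mathrm{span}(V)\ge\mathbb E\Big[s(x_0)\sum_{t<H}(r(x_t)-J_\pi)\Big]\ge H\big(1/5-2Hne^{-n}\big).$$
So the span is $e^{\Omega(n)}$.

Finally, the behavior's stationary law gives each state probability at most $(5/6)^n$. The set $\{D<n/512\}$ has at most $2e^{0.02n}$ states and carries almost all target mass. So the density ratio is $e^{\Omega(n)}$.

### D.2 Part (c)

We build a noisy circuit that runs a slightly biased random walk on a $k$-bit counter. The state consists of all nodes of the circuit, written as bits in $\{0,1\}$. One transition evaluates them in topological order. Nodes called roots are independent coins. Every other node computes a function of boundedly many parents and is then flipped independently with probability $\eta$.

**Bundles.** A bundle has $\ell$ nodes, where $\ell$ is a power of four. It *holds* a bit if at least 99% of its nodes equal that bit. Equip it with a fixed power of the expander whose normalized nontrivial eigenvalues are at most $1/100$ in absolute value. By Chebyshev's inequality, at all but $\ell/1000$ vertices the neighborhood average differs from the bundle average by less than $1/6$.

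A bundle is *quiet* if at most $\ell/200$ of its nodes are flipped. For a small absolute constant $\eta$, quietness fails with probability at most $2^\ell\eta^{\ell/200}\le100^{-\ell}$.

Fix a power of four $W\in[8k,32k]$. We use three components.

*Gates.* Each of $W$ output nodes applies a Boolean gate to the neighborhood majorities at the corresponding vertex of at most two input bundles. If the inputs hold bits and the output is quiet, the output holds the correct bit. Indeed, its error fraction is at most $0.002+0.005$.

*Coins.* A root is copied through bundles of sizes $4,16,\dots,W$. Each neighborhood majority in one bundle feeds four nodes of the next. Given the root, the final bundle holds its value with probability at least $0.99$.

*Arbiters.* One round takes a bundle $X$ and a fresh coin bundle $Z$ with a fair root. Each output node computes 1 if its neighborhood average in $X$ is at least $2/3$, and 0 if that average is at most $1/3$. Otherwise it computes its neighborhood majority in $Z$. A quiet output has three properties:

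- If $X$ holds a bit, the output holds that bit.
- If $X$ has average at least $1/2$ and $Z$ holds 1, the output holds 1.
- If $X$ has average below $1/2$ and $Z$ holds 0, the output holds 0.

Whatever $X$ is, $Z$ holds the required bit with probability at least $0.495$. An arbiter consists of $W$ rounds in series. Except with probability $0.505^W+W100^{-W}$, its output holds a bit, and that bit agrees with any bit held by its input.

**The chain.** In each transition, the $k$ counter bundles of the previous state pass through arbiters. A coin with a $\mathrm{Bernoulli}(p)$ root passes through another arbiter and sets the direction. A circuit of $O(k)$ gates with bounded fan-out then adds or subtracts one, saturating at $0$ and $2^k-1$.

All degrees are bounded and there are $O(kW^2)=O(k^3)$ nodes. After padding, we can take $k\asymp n^{1/3}$. From any state, the probability that some arbiter or gate fails in a transition is $o(4^{-k})$. The reward is the average of the bundle carrying the top counter bit.

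The events that the direction bundle holds 1 are independent across transitions. Their probability is $pb_1+(1-p)b_0$, where $b_1\ge0.98$ and $b_0\le0.02$. Put $\gamma=2^{-k/2}$. For large $k$, there are $p_\pm\in[0.4,0.6]$ that make this probability $1/2\pm\gamma$, and $|p_+-p_-|\le3\gamma$.

**The values differ.** Run the chain with parameter $p_+$ from stationarity for $4^k+1$ transitions. With probability $1-o(1)$, nothing fails. After the first transition, the counter then holds a number. Its distance $Y_t$ from the top satisfies
$$Y_{t+1}\le\max(Y_t+\epsilon_t,0),$$
where the $\epsilon_t$ are independent signs with mean $-2\gamma$.

The final distance is therefore at most the larger of $2^k+\sum_t\epsilon_t$ and the maximal suffix sum of the $\epsilon_t$. The first quantity has mean $2^k-2\cdot2^{3k/2}$ and standard deviation at most $2^k$. By the gambler's ruin formula, the second reaches $2^{k-1}$ with probability at most
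$$\Big(\frac{1-2\gamma}{1+2\gamma}\Big)^{2^{k-1}}=o(1).$$
So the top bundle holds 1 with probability $1-o(1)$, and $J_+\ge0.99-o(1)$. The same argument gives $J_-\le0.01+o(1)$.

**The data cannot separate them.** The two instances differ only in the law of one root. The KL divergence between their $T$-step trajectories is at most $CT\gamma^2=CT2^{-k}$. If $T\le\exp(cn^{1/3})$ with $c$ small, this tends to zero. An estimator with error below $1/3$ with probability above $2/3$ on both instances would distinguish them, contradicting Pinsker's inequality. ∎
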